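# The Batch–Regret Trade-off in Multi-batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) with $S$ states, $A$ actions and horizon $H$ when the $K$ episodes must be played in $M$ batches. We determine the minimax regret for every $M$. For $K\ge S^{13}A$ it equals $S\,\mathcal R_M(K/S,A^H)$, for an explicit function $\mathcal R_M$, up to a factor $A\cdot\mathrm{poly}(H,M,\log K)$. A polynomial-time algorithm with one Markov policy per batch attains the same function up to a further factor $\mathrm{poly}(S,A)$.

As a consequence, for fixed $S,A$ and $H=K^{o(1)}$, square-root regret takes
$$(1+o(1))\Big(\frac{2e\,H}{\log_AK}+\log_2\log K\Big)$$
batches, where $e$ is Euler's number.

The proofs rest on two ideas: 1) combination locks that are entered only rarely; 2) a reweighting of the previous policy that multiplies the likelihood of almost every trajectory leading to a poorly covered state.

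## 1 Introduction

When deploying a policy is expensive, an RL agent has to collect its data in a few large batches. The number of deployments is often set by the application, so one wants to know the best regret for a given number.

**Definition 1.** An *$M$-batch algorithm* fixes at most $M$ lengths $t_1,t_2,\dots$ with sum $K$. Before batch $m$ it chooses a policy from the earlier data, and follows it for $t_m$ episodes. With an *adaptive grid*, $t_m$ may also depend on the earlier data.

For bandits, the optimal regret with $M$ batches grows as $K^{1/(2-2^{1-M})}$ [Perchet et al., 2016; Gao et al., 2019]. For Markov decision processes (MDPs), Zhang, Jiang, Zhou and Ji [2022] studied one end of the curve. They obtained regret $\tilde O(\sqrt{SAH^3K})$ for large $K$ with $O(H+\log\log K)$ batches. They also showed that square-root regret needs $\Omega(H/\log_AK+\log\log K)$ batches. They left the full trade-off open.

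**Question 1.** What is the minimax regret of episodic RL with $M$ batches?

The answer is given by a recursion.

**Definition 2.** For $R,Z\ge1$, let $\varepsilon_0=1$ and, for $m\ge1$,
$$x_m=\frac R{\varepsilon_{m-1}},\qquad \varepsilon_m=\min\Big\{1,\ \max\Big\{x_m^{-1/2},\ \Big(\frac Z{x_1\cdots x_m}\Big)^{1/\max\{m,2\}}\Big\}\Big\}.\tag{1}$$
For $n\ge1$, let $\mathcal R_M(n,Z)$ be the value of $R$ for which $x_M=n$.

By induction, $x_M$ is continuous and strictly increasing in $R$, ranges over $[1,\infty)$, and is nonincreasing in $Z$. So $\mathcal R_M$ is well defined and nondecreasing in both arguments. For example,
$$\mathcal R_2=\min\{n,\ n^{2/3}Z^{1/3}\},\qquad \mathcal R_3=\min\big\{n,\ \max\{n^{4/7}Z^{1/7},\ n^{1/2}Z^{1/4}\}\big\}.$$
Setting $Z=1$ gives the bandit rate. Lemma 1 solves the recursion in general.

**Theorem 1.** For every $M$ and $K\ge SA$, there is an $M$-batch algorithm such that, on every MDP,
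$$\mathrm{Regret}(K)\le\mathrm{poly}(H,M,\log K)\Big(SA\,\mathcal R_M\big(\tfrac K{SA},A^{H-1}\big)+S^7A\Big).$$
The second term is at most the first when $K\ge S^{13}A$.

**Theorem 2.** For every $M$-batch algorithm and $K\ge S$, there is an MDP on which
$$\mathrm{Regret}(K)\ge\frac{S\,\mathcal R_M(K/S,A^H)}{144M^4}.$$
If $S>M$, this also holds for adaptive grids.

For $K\ge S^{13}A$ the two bounds differ by at most $A\cdot\mathrm{poly}(H,M,\log K)$. If $H\ge2M\lceil\log_2(4MK)\rceil$, the minimax regret is $\Theta(HK)$ (Appendix B). Hence, for every horizon, the minimax regret is determined up to $A\cdot\mathrm{poly}(M,\log K)$.

The algorithm of Theorem 1 uses history-dependent policies and time exponential in $H$. Both can be avoided at a polynomial cost in the regret.

**Theorem 3.** There is an $M$-batch algorithm that runs in time $\mathrm{poly}(S,A,H,K)$, plays one Markov policy per batch, and has
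$$\mathrm{Regret}(K)\le\mathrm{poly}(S,A,H,M,\log K)\,\mathcal R_M(K,A^H).$$

**Corollary 1.** Fix $S$ and $A$, let $K\to\infty$ with $H=K^{o(1)}$, and put $\eta=H/\log_AK$. The following hold with or without the restriction to Markov policies.

1. For every large enough constant $c$, the least number of batches that permits regret $(H\log K)^c\sqrt K$ is $(1+o(1))(2e\eta+\log_2\log K)$.
2. If $\eta\to\infty$ and $\gamma\in(1/2,1)$ is fixed, the least number that permits regret $K^\gamma$ is $(1+o(1))\,\gamma^{-1}e^{1/\gamma-1}\eta$.

**Our contribution.** We answer Question 1 up to the factors above, including the dependence on $S$. In the regime of Corollary 1, this closes the gap between $H$ and $H/\log_AK$ and identifies the leading constant. We do not optimize the polynomial in $H$. When $O(H+\log\log K)$ batches are available, the bound of Zhang et al. [2022] has a better power of $H$.

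## 2 Related Works

**Batched bandits.** Perchet et al. [2016] and Gao et al. [2019] found the trade-off for two arms and for many arms. Their grid is (1) with $Z=1$. We treat adaptive grids by their device of looking at the first batch that is too long.

**RL with few batches.** Qiao et al. [2022] also obtain square-root regret with $O(H+\log\log K)$ batches, and Qiao and Wang [2024] extend this to Markov games. For linear MDPs, Huang et al. [2022] show that polynomial sample complexity needs $\tilde\Omega(H)$ deployments. They and Qiao and Wang [2022] give algorithms with $H$ deployments under reachability conditions. Hu et al. [2026] use $O(H\log\log K)$ oracle calls. These algorithms spend at least one batch on each step of the horizon. Yin et al. [2025] survey the area.

**Tools.** From Zhang et al. [2022] we take the logarithmic design over occupancy measures, the conversion of mixtures to Markov policies, and the use of locks in lower bounds. Multiplicative estimates of frequent transitions appear there and in Qiao et al. [2022]. Action elimination in MDPs goes back to Even-Dar et al. [2006]. Our reweighting step is a Doob transform, known in RL as reward-weighted regression [Dayan and Hinton, 1997; Peters and Schaal, 2007]. Applying it to shrinking events resembles the cross-entropy method [Rubinstein, 1999].

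## 3 Preliminaries

**Episodic reinforcement learning.** Let $S,A\ge2$ and $M\le K$. An episode starts at $s_1\sim P_0$ and moves by $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$ for $h\in[H]$. The kernels $P_0,\dots,P_H$ are unknown. The rewards $r_h(s,a)$ and the terminal reward $r_{H+1}(s)$ are known and lie in $[0,1]$. Policies may be randomized and history-dependent. With $V^\pi$ the expected total reward of $\pi$,
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\big(V^*-V^{\pi_k}\big).$$

Zhang et al. [2022] use a fixed initial state and no terminal reward. Their model is a special case of this one, and this one embeds in theirs with horizon $H+2$. So Corollary 1 also holds in their model for $H\ge3$.

**Notations.** A history is $\tau_h=(s_1,a_1,\dots,s_h)$ with $h\le H$. Its *likelihood* under $\pi$ is $\pi(\tau_h)=\prod_{i<h}\pi(a_i\mid\tau_i)$. Its probability is $P(\tau_h)\pi(\tau_h)$, where $P(\tau_h)$ is the product of its $h$ transition probabilities. Here the initial draw counts as a transition at step $0$ from a dummy state-action pair.

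A mixture of policies is a policy, and its likelihood is the average of theirs. We write $d_h^\pi(s)$ and $d_h^\pi(s,a)$ for occupancy probabilities. The symbol $\lesssim$ hides $\mathrm{poly}(H,M,\log K)$.

## 4 Technique Overview

### 4.1 Elimination Framework

Batch $m$ has length proportional to $x_m$. After it, we eliminate actions so that every remaining policy is roughly $\varepsilon_m$-optimal. Batch $m+1$ then costs roughly $x_{m+1}\varepsilon_m=R$. The grid has the following form, proved in Appendix E.

**Lemma 1.** Let $R>1$, $\zeta=\log_RZ$ and $k=\lfloor\zeta\rfloor+1$. Then $\varepsilon_m=R^{-\alpha_m}$, where $\alpha_m=0$ for $m<k$, $\alpha_k=(k-\zeta)/\max\{k,2\}$, and
$$\alpha_m=\alpha_{m-1}+\min\Big\{\frac1m,\ \frac{1-\alpha_{m-1}}2\Big\}\qquad(m>k).$$
In particular, for all $R\ge1$,
$$R=x_1\le x_2\le\dots\le R^2,\qquad\varepsilon_mx_1\ge1,\qquad x_{m+1}\le R^{5/6}x_{\lfloor m/2\rfloor+1}.\tag{2}$$

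The grid is flat for about $\zeta$ batches. Its exponents then grow as a harmonic sum, which nears $1$ at $m\approx e\zeta$. Only after that does it follow the bandit recursion. At $R\approx\sqrt K$ we have $\zeta\approx2H/\log_AK$, which explains the constant $2e$.

### 4.2 Technical Challenges

**Rare locks.** Suppose a combination lock of depth $H$ is entered with probability $\epsilon$. A batch of size $x_j$ advances about $\log_A(\epsilon x_j)$ steps into it. So the lock stays closed while $\prod_j\epsilon x_j<A^H$, which gives the second term in (1). A matching algorithm must make this much progress in every batch, for all $\epsilon$ at once.

**The dependence on $S$.** Estimating a transition law entry by entry takes about $S$ visits to each state-action pair. Waiting for that many visits loses a factor $S$ in every batch. The algorithm must therefore pass through states whose transition laws it has not learned.

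### 4.3 Key Techniques

**Likelihood as a measure of progress.** Under the uniform policy every history has likelihood at least $A^{1-H}$, and no likelihood exceeds $1$. We construct policies $\xi_1,\xi_2,\dots$ such that most histories either end in a well-covered state or gain a large factor in likelihood. Let $\Pi_m$ be the set of policies that survive batch $m$.

**Lemma 2.** On the good event of Appendix A, for every $m<M$, $\pi\in\Pi_m$, $h\in[H]$ and $y>0$,
$$\mathbb P_\pi\Big[\max\Big\{S\,d_h^{\xi_{m+1}}(s_h),\ \frac{\xi_{m+1}(\tau_h)}{x_m\,\xi_m(\tau_h)}\Big\}<y\Big]\lesssim y.$$

**Repeated tilting.** Reweighting the actions of $\xi_m$ toward a rare event raises the likelihood of most histories in that event. Here "most" holds under every surviving policy at once. We alternate this step with the removal of states that are already covered. All these rounds use data from a single batch.

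## 5 Algorithms

Each batch is split into $F$ *folds* of equal size. A fold is read only once, and is *fresh* until then. For Theorem 1 we use
$$Z=A^{H-1},\quad R=\mathcal R_M\big(\tfrac K{SA},Z\big),\quad D=32H^2SA\iota,\quad F=MH+1+2H^2L^2.$$
Here $L=\lceil\log_2K\rceil+1$ and $\iota=C_0H\ln(SAHK)$, with $C_0$ a large absolute constant.

**Algorithm 1 (Main).** Compute $x_1,\dots,x_M$ from (1) and put $n_m=\lceil Dx_m\rceil$. Let $\xi_1$ be the uniform policy. For $m=1,\dots,M$:

1. Play $\xi_m$ for $F$ folds of $n_m$ episodes each. Stop once $K$ episodes have been played in total.
2. Eliminate actions and update the known transitions (Section 5.1).
3. Compute $\xi_{m+1}$ by Algorithm 3.

Since $n_M\ge K$, at most $M$ batches are used.

### 5.1 Elimination and Known Transitions

Let $\mathcal A_h(s)$ be the set of surviving actions, initially all actions. Let $\Pi_m$ be the set of policies that use only actions surviving batch $m$. A history *survives* if all its actions do.

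After batch $m$, for each step $h$, pool one fresh fold from each of the batches $1,\dots,m$. Let $N_h$ and $\hat P_h$ be the counts and the empirical kernel at step $h$ in this pool. Put $b_h=2H\min\{1,\sqrt{\iota/N_h}\}$. Starting from $\overline V_{H+1}=\underline V_{H+1}=r_{H+1}$, compute
$$\overline Q_h=\min\{2H,\ r_h+\hat P_h\overline V_{h+1}+b_h\},\qquad\underline Q_h=\max\{0,\ r_h+\hat P_h\underline V_{h+1}-b_h\}.$$
The values $\overline V_h(s)$ and $\underline V_h(s)$ are the maxima of these over $\mathcal A_h(s)$. Then delete $a$ from $\mathcal A_h(s)$ if $\overline Q_h(s,a)<\underline V_h(s)$.

Next read one more fold of batch $m$. A transition $(h,s,a,s')$, with $0\le h<H$, becomes *known* if it occurs there at least $4H^2\iota$ times. When this first happens, set $\underline P_h(s'\mid s,a)$ to $\frac{2H-1}{2H+1}$ times its empirical probability in that fold. For unknown transitions, $\underline P=0$. A history is known if all its transitions are. We write $\underline d$ for occupancies under $\underline P$.

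### 5.2 Amplification

Write $\xi=\xi_m$, $x=x_m$ and $n=n_m$. To *redirect* a policy is to replace each eliminated action it would play by a surviving one. This does not decrease the likelihood of any surviving history.

**Algorithm 2 (Tilt).** The input is a set $E$ of surviving histories of length $h$.

1. Put $V(\tau_h)=\mathbb 1[\tau_h\in E]$.
2. For $i=h-1,\dots,1$, compute $N_i$ and $\hat P_i$ from a fresh fold of batch $m$, and set
$$Q(\tau_i,a)=\min\Big\{1,\ \Big(1+\frac1H\Big)\sum_{s'}\hat P_i(s'\mid s_i,a)V(\tau_i,a,s')+\frac{4H\iota}{N_i(s_i,a)}\Big\},$$
$$V(\tau_i)=\sum_a\xi(a\mid\tau_i)Q(\tau_i,a).$$
If $N_i(s_i,a)=0$, then $Q(\tau_i,a)=1$.
3. Take the policy that plays $a$ with probability $\xi(a\mid\tau_i)Q(\tau_i,a)/V(\tau_i)$ at steps $i<h$, and uniformly afterwards. Redirect it and return it.

**Algorithm 3 (Amplify).** Build a list of policies as follows.

1. For each $h\in[H]$ and $p\in\{1,\frac12,\dots,2^{1-L}\}$, let $E_0$ be the set of all surviving histories of length $h$, and let $\mu_0$ be $\xi$ redirected. For $l=0,1,\dots$, while $2^l\le px$:
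   - In a fresh fold of batch $m$, call $s$ *frequent* if at least $3np2^{-l}/S$ episodes have $\tau_h\in E_l$ and $s_h=s$.
   - Let $E_l'$ be the set of histories in $E_l$ whose last state is not frequent.
   - Put $\mu_{l+1}=\mathrm{Tilt}(E_l')$ and $E_{l+1}=\{\tau_h\in E_l':\mu_{l+1}(\tau_h)\ge2^{l+1}\xi(\tau_h)\}$.

   Add every $\mu_l$ to the list.
2. For each $h$, add a policy $\mu^h\in\Pi_m$ that maximizes $\sum_s\ln\underline d_h^{\,\mu}(s)$. The sum is over the states that $\Pi_m$ can reach at step $h$ under $\underline P$.
3. Return the following policy $\xi_{m+1}$. It draws a member of the list and a step $\sigma\in[H]$, uniformly and independently. It follows that member before step $\sigma$. From step $\sigma$ on, it plays uniformly among the surviving actions.

## 6 Conclusion

One recursion describes the minimax regret of tabular RL for every number of batches. Three questions remain open:

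- Can the factor $A$ between Theorems 1 and 2 be removed?
- What is the optimal power of $H$ along the curve?
- Can the dependence on $S$ in Theorem 1 be attained in polynomial time?

## A Technical Lemmas

**Lemma 3.** Each of the following statements fails with probability at most $4e^{-\iota}$.

(a) A sum $N$ of independent indicators with mean $\nu$ satisfies $\nu/2-\iota\le N\le2\nu+\iota$. Consequently $\min\{1,\iota/N\}\le4\iota/\nu$.

(b) The average $\hat v$ of $N$ i.i.d. variables in $[0,1]$ with mean $v$ satisfies
$$|\hat v-v|\le\sqrt{\iota/N}\qquad\text{and}\qquad|\hat v-v|\le\frac v{2H}+\frac{2H\iota}N.$$

*Proof.* For (a), apply Markov's inequality with $\mathbb Ee^{N}\le e^{2\nu}$ and $\mathbb Ee^{-N}\le e^{-\nu/2}$. The consequence is trivial if $\nu<4\iota$, and otherwise $N\ge\nu/4$. Part (b) follows from Hoeffding's inequality, Bernstein's inequality and $\sqrt{2v\iota/N}\le v/(2H)+H\iota/N$. ∎

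**The good event.** Given everything read earlier, a fresh fold of batch $j$ consists of independent episodes of $\xi_j$. Every set or function evaluated on it is determined by folds read earlier. Given the pairs $(s_h,a_h)$ in the fold, the next states are independent draws from $P_h$.

So Lemma 3 applies to every count and empirical average in the algorithms. There are at most $(SAHK)^{O(H)}$ of them, including one for each history and action in each call of Tilt. For large $C_0$, all the bounds hold together with probability at least $1-1/K$. The complement adds at most $H+1$ to the regret. All upper-bound arguments below assume this event.

Define $\nu_h^m(s,a)=\sum_{j\le m}n_jd_h^{\xi_j}(s,a)$ and
$$\mathrm{err}_m=\max_{\pi\in\Pi_{m-1}}\ \max_{h\in[H]}\ \mathbb E_\pi\min\{1,\nu_h^m(s_h,a_h)^{-1/2}\}.$$

**Lemma 4.** Optimal actions are never eliminated, and every $\pi\in\Pi_m$ satisfies $V^*-V^\pi\le32H^3\sqrt\iota\,\mathrm{err}_m$.

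*Proof.* Suppose the optimal actions survive batch $m-1$. Lemma 3(b) and backward induction give $\underline Q_h\le Q_h^*\le\overline Q_h$ and $\underline V_h\le V_h^*\le\overline V_h$. So they also survive batch $m$. Lemma 3(b) also gives
$$\overline Q_h-\underline Q_h\le4b_h+P_h(\overline V_{h+1}-\underline V_{h+1}).$$
Let $B_h(s)$ be the largest expected value of $\sum_{i\ge h}4b_i(s_i,a_i)$ from $s_h=s$ over $\Pi_{m-1}$. By induction, $B_h(s)$ bounds $(\overline V_h-\underline V_h)(s)$, and it bounds $(\overline Q_h-\underline Q_h)(s,a)$ for every $a$ that survives batch $m-1$.

If $a$ also survives batch $m$, then $\overline Q_h(s,a)\ge\underline V_h(s)$. Therefore
$$V_h^*(s)-Q_h^*(s,a)\le\overline V_h(s)-\underline Q_h(s,a)\le2B_h(s).$$
Summing along a trajectory gives $V^*-V^\pi\le2\sum_h\mathbb E_\pi B_h(s_h)$.

Following $\pi$ before step $h$ and the maximizer for $B_h$ afterwards is a policy in $\Pi_{m-1}$. By Lemma 3(a), $b_i\le4H\sqrt\iota\min\{1,(\nu_i^m)^{-1/2}\}$. Hence $\mathbb E_\pi B_h(s_h)\le16H^2\sqrt\iota\,\mathrm{err}_m$. ∎

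**Lemma 5.** (a) We have $\underline P\le P$, and $P(\tau_h)\le9\underline P(\tau_h)$ for every known history.

(b) A transition that is unknown after batch $j$ satisfies $n_jd_h^{\xi_j}(s,a)P_h(s'\mid s,a)\le10H^2\iota$.

*Proof.* For a known transition, $N\hat P\ge4H^2\iota$. So Lemma 3(b) gives $|\hat P-P|\le(P+\hat P)/(2H)$. With $\omega=\frac{2H+1}{2H-1}$, this yields $P/\omega^2\le\underline P\le P$. Since $\omega^{2H}\le9$, part (a) follows. Part (b) is Lemma 3(a) applied to a count below $4H^2\iota$. ∎

## B Lower Bound (Proof of Theorem 2)

Let $Z=A^H$ and $R=\mathcal R_M(K/S,Z)$, and take $x_m,\varepsilon_m$ from (1). Put $\bar t_j=Sx_j/M\le K/M$. For $0\le m<M$ define
$$\mathcal E_m=\{t_j<\bar t_j\text{ for all }j\le m,\ \ t_{m+1}\ge\bar t_{m+1}\}.$$
Some batch has length at least $K/M$, so exactly one of these events occurs.

**The instance.** One state $\bot$ is absorbing. The other states are called *lanes*. From a lane, the agent either stays in it or moves to $\bot$. The only reward is $1$ for being in a lane after step $H$.

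Each lane has an independent uniform secret $v=(v_1,\dots,v_H)$ of actions, an initial probability $w$, and a *class* $m\in\{0,\dots,M-1\}$. Step $h$ is *locked* if $v_h$ stays and every other action moves to $\bot$. Step $H$ is *noisy* if action $a$ stays with probability $\frac12+\Delta\mathbb 1[a=v_H]$. The class determines the type of the lane.

1. If $m=0$, or if $m\ge2$ and $\prod_{j\le m}\varepsilon_mx_j\le A^H$, all steps are locked. Put $w=\varepsilon_m/(6MS)$ and $\Delta=1$.
2. If $m=1$, the steps before $H$ are locked and step $H$ is noisy. By (1), $\varepsilon_1^2x_1\le A^H$.
3. Otherwise, all actions stay before step $H$, and step $H$ is noisy. By (1), $\varepsilon_m^2x_m\le1$.

In types 2 and 3, put $w=1/S$ and $\Delta=\varepsilon_m/(9M)$. The remaining initial probability goes to $\bot$.

For a fixed grid, one $\mathcal E_m$ always occurs, and we give all $S-1$ lanes class $m$. For an adaptive grid with $S>M$, we give each class at least $\lfloor(S-1)/M\rfloor$ lanes. In both cases some $m$ has $\mathbb P[\mathcal E_m]\ge1/M$ and at least $S/(4M)$ lanes. Fix this $m$ and one of its lanes.

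The *transcript* consists of the learner's random seed and the first $m$ batches. It is stopped early if the learner requests a batch with $t_j\ge\bar t_j$. It determines whether $\mathcal E_m$ occurs and, if so, the policy of batch $m+1$.

The *null model* changes only step $H$ of the fixed lane. In type 1, all actions move to $\bot$. In types 2 and 3, all actions stay with probability $\frac12$. Let $\mathbb P$ and $\mathbb P_0$ be the joint laws of all secrets and the transcript in the true and null models.

**Lemma 6.** $\mathrm{TV}(\mathbb P,\mathbb P_0)\le1/(6M)$.

*Proof. Types 2 and 3.* Under $\mathbb P_0$, consider the expected number of episodes that play $v_H$ in the lane at step $H$. In type 2 it is at most $w\bar t_1A^{-H}$, since the first policy is independent of $v$. In type 3 it is at most $wm\bar t_m$. Both are at most $\varepsilon_m^{-2}$.

The KL divergence from $\mathrm{Ber}(\frac12)$ to $\mathrm{Ber}(\frac12+\Delta)$ is at most $4\Delta^2$. The chain rule and Pinsker's inequality give $\mathrm{TV}\le\sqrt2/(9M)<1/(6M)$.

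*Type 1.* For $m=0$ the laws coincide. Otherwise put
$$\ell_j=\max\{1,\lceil\log_A(\varepsilon_mx_j)\rceil\},\qquad f_0=1,\qquad f_j=f_{j-1}+\ell_j-1.$$
By (2), $\varepsilon_mx_j\ge1$. So $\ell_j-1<\log_A(\varepsilon_mx_j)$ unless both sides are zero. Thus $\sum_{j\le m}(\ell_j-1)<H$, and $f_m\le H$.

Say that an episode *passes* step $f$ if it is in the lane after that step. Let $\mathcal G_j$ be the event that no episode of the first $j$ batches passes $f_j$.

Couple the true run with a run in which all actions move from the lane to $\bot$ at step $f_{j-1}$. On $\mathcal G_{j-1}$ the two runs choose the same length and policy for batch $j$. In the modified run, this choice is independent of the $\ell_j$ secrets $v_{f_{j-1}},\dots,v_{f_j}$. So one episode of that policy in the true model passes $f_j$ with probability at most $wA^{-\ell_j}$. Therefore
$$\mathbb P[\mathcal G_{j-1}\setminus\mathcal G_j]\le w\bar t_jA^{-\ell_j}\le\frac1{6M^2}.$$
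On $\mathcal G_m$ no episode passes step $H$, so the true and null runs coincide. Summing over $j$ proves the lemma. ∎

A *mistake* is a failure to be in the lane at step $H$ and play $v_H$. Let $\phi$ be $\mathbb 1[\mathcal E_m]$ times the probability that the policy of batch $m+1$, started in the lane, makes a mistake.

Under $\mathbb P_0$, the action $v_H$ is independent of the transcript and of the other secrets. Hence $\mathbb E_0\phi\ge\mathbb P_0[\mathcal E_m]/2$. By Lemma 6,
$$\mathbb E\phi\ge\frac12\Big(\frac1M-\frac1{6M}\Big)-\frac1{6M}=\frac1{4M}.$$
A mistake loses at least $\Delta$, and $w\Delta\ge\varepsilon_m/(9MS)$ in all three types. Summing over the lanes of class $m$, the regret averaged over the secrets is at least
$$\frac S{4M}\cdot\frac{\varepsilon_m}{9MS}\cdot\frac{Sx_{m+1}}M\cdot\frac1{4M}=\frac{SR}{144M^4}.$$
Some choice of secrets attains this bound, which proves Theorem 2. ∎

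**Long horizons.** Suppose $H\ge2M\ell$ with $\ell=\lceil\log_2(4MK)\rceil$. Take one lane with $w=1$ and lock its first $\lfloor H/2\rfloor$ steps. At every later step, let all actions stay and pay $1$ in the lane. This is essentially the instance of Zhang et al. [2022]. The type 1 argument, with $\ell_j=\ell$ and $t_j\le K$, shows that no episode is rewarded with probability at least $3/4$. So the regret is at least $3HK/8$.

## C An Efficient Algorithm with Markov Policies (Proof of Theorem 3)

### C.1 The Algorithm

Run Algorithm 1 with
$$Z=A^H,\qquad G=20MS^2AH^2,\qquad D=10GSAH^2\iota,\qquad F=MH+1.$$
Take $R$ to be the least power of two with $x_M\ge K$, so that $R\le2\mathcal R_M(K,A^H)$. For $j\ge1$ and $0\le h\le H$, put
$$\theta_j(h)=\max\Big\{\frac1{x_1},\ \Big(\frac{A^h}{x_1\cdots x_j}\Big)^{1/j}\Big\}.$$
This is nondecreasing in $h$, and $\theta_j(0)=1/x_1$. After batch $j$, replace Algorithm 3 by the following.

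**Algorithm 4.**

1. For $h=1,\dots,H$, let $\rho_h(s)$ be the largest $\underline P$-probability, over $\Pi_j$, of reaching $s$ at step $h$ with all earlier states heavy. Call $s$ *heavy* at step $h$ if $\rho_h(s)\ge\theta_j(h)$, and *light* otherwise.
2. For each heavy $(h,s)$ and each surviving $a$, take a Markov policy in $\Pi_j$ that attains $\rho_h(s)$ and then plays $a$. Let $w$ be the average of the occupancy measures of these policies under $\underline P$, with episodes ended at light states.
3. Let $\xi_{j+1}$ play $a$ with probability proportional to $w_h(s,a)$ at heavy states. At light states it plays uniformly among the surviving actions.

Each step is dynamic programming, so the running time is polynomial. By induction on $h$, the policy $\xi_{j+1}$ has occupancy $w$ in the model of step 2. Since $\underline P\le P$, for heavy $s$ and surviving $a$,
$$d_h^{\xi_{j+1}}(s,a)\ge\frac{\rho_h(s)}{SAH}.\tag{3}$$
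For the first batch ($j=0$) we regard all states as light.

### C.2 Theoretical Results and Proofs

Let $u_j(h)$ be the largest probability, over $\Pi_j$, that $\tau_h$ is not known after batch $j$. For the heavy states defined after batch $j$, let $T_h$ be the last step $i\le h$ at which $s_i$ is heavy. Put $T_h=0$ if there is none.

**Lemma 7.** For $j\ge1$ and $h\in[H]$,
$$u_j(h)\le10jSH\,\theta_j(h).\tag{4}$$
For $j\ge0$, $\pi\in\Pi_j$ and $0\le i\le h\le H$,
$$\mathbb P_\pi[T_h\ge i,\ s_h=s,\ a_h=a]\le GA^{h-i}d_h^{\xi_{j+1}}(s,a).\tag{5}$$

*Proof.* For $j=0$, (5) holds because $\xi_1$ is uniform. We proceed by induction.

*From (4) to (5).* Let $v_j(h)$ be the largest probability, over $\Pi_j$, that $\tau_h$ is unknown or contains a light state. Put $v_j(0)=0$ for all $j\ge0$. Splitting on the first light state and using Lemma 5(a) gives
$$v_j(h)\le u_j(h)+9SH\theta_j(h)\le(10j+9)SH\,\theta_j(h).\tag{6}$$
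For heavy $s$ and surviving $a$, (3) and $\theta_j(h)\le\rho_h(s)$ now give
$$d_h^\pi(s)\le9\rho_h(s)+v_j(h)\le G\,d_h^{\xi_{j+1}}(s,a).$$
On $\{T_h=i'\}$, use this bound at $(s_{i'},a_{i'})$; no bound is needed if $i'=0$. After step $i'$ the policy $\xi_{j+1}$ is uniform, so each further action costs at most a factor $A$. Thus
$$\mathbb P_\pi[T_h=i',s_h=s,a_h=a]\le GA^{h-i'}\,\mathbb P_{\xi_{j+1}}[T_h=i',s_h=s,a_h=a].$$
Summing over $i'\ge i$ gives (5).

*From $j$ to $j+1$ in (4).* Put $\theta=\theta_{j+1}(h)$. If $j\ge1$ and $\theta_j(h)\le\theta$, use $u_{j+1}(h)\le u_j(h)$.

Otherwise let $i<h$ be the largest index with $\theta_j(i)\le\theta$, taking $i=0$ if $j=0$. Then $\prod_{l\le j}\theta x_l<A^{i+1}$ and $\prod_{l\le j+1}\theta x_l\ge A^h$. Hence $\theta x_{j+1}\ge A^{h-i-1}$.

Fix $l$ with $i\le l<h$. Consider the event that $T_l\ge i$ and the transition at step $l$ is unknown after batch $j+1$. By (5) and Lemma 5(b), its probability is at most
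$$GA^{l-i}\cdot S^2A\cdot\frac{10H^2\iota}{n_{j+1}}\le\frac{S\cdot A^{h-i-1}}{x_{j+1}}\le S\theta.$$
Outside the event defining $v_j(i)$, all transitions before step $i$ are known and $T_l\ge i$. Therefore $u_{j+1}(h)\le v_j(i)+SH\theta\le10(j+1)SH\theta$. ∎

*Proof of Theorem 3.* We show that $\mathrm{err}_m\le(H+1)G\varepsilon_m$. Put $\epsilon=\varepsilon_m$, and assume $\epsilon<1$. Fix $\pi\in\Pi_{m-1}$ and $h$, use the heavy states defined after batch $m-1$, and let $p_i=\mathbb P_\pi[T_h=i]$.

By (5), Cauchy–Schwarz and $D\ge GSA$, the event $\{T_h=i\}$ contributes at most
$$\min\Big\{p_i,\ \sqrt{p_iA^{h-i}/x_m}\Big\}.$$
If $i=h$ or $m=1$, this is at most $\epsilon$ by (1).

Otherwise $s_{i+1}$ is light on this event. By (6), $p_i\le G\theta$ with $\theta=\theta_{m-1}(i+1)$. If $\theta\le\epsilon$, the contribution is at most $G\epsilon$. If $\theta>\epsilon$, then $\theta>1/x_1$ by (2), so $\prod_{l<m}\theta x_l=A^{i+1}$. By (1),
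$$A^H\le\prod_{l\le m}\epsilon x_l=\Big(\frac\epsilon\theta\Big)^{m-1}A^{i+1}\epsilon x_m\le\frac{A^{i+1}\epsilon^2x_m}\theta.$$
The contribution is then at most $\sqrt{GA}\,\epsilon\le G\epsilon$.

Summing over $i$ proves the bound on $\mathrm{err}_m$. By Lemma 4 and $x_{m+1}\varepsilon_m=R$, each batch after the first costs at most $\mathrm{poly}(S,A,H,M,\log K)\,R$. So does the first, since $x_1=R$. ∎

## D Proof of Theorem 1

The theorem follows from one coverage bound.

**Lemma 8.** $\mathrm{err}_m\lesssim\varepsilon_m+S/x_{\lfloor m/2\rfloor+1}$.

The first batch has regret $\lesssim SAR$. By Lemmas 4 and 8 and by (2), batch $m+1$ has regret
$$\lesssim SA\,x_{m+1}\Big(\varepsilon_m+\frac S{x_{\lfloor m/2\rfloor+1}}\Big)\le SA\big(R+SR^{5/6}\big)\le SA\big(2R+S^6\big).$$
Summing over the batches gives the stated bound. Finally, (2) gives $R\ge\sqrt{K/(SA)}$, which is at least $S^6$ when $K\ge S^{13}A$. ∎

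**Properties of the batch policies.** The list in Algorithm 3 has at most $3HL^2$ members. Put $W=3H^2L^2$. Considering $\sigma=H$ shows that every member $\mu$ satisfies
$$\xi_{m+1}(\tau_h)\ge\mu(\tau_h)/W.\tag{7}$$
Given a history $\tau_i$, the values $\sigma=i,\dots,H$ are equally likely. So $\sigma\le i$ has conditional probability at least $1/H$. Hence, for $i\le h$ and for histories and actions that survive batch $j-1$,
$$\xi_j(\tau_h)\ge\frac{\xi_j(\tau_i)}{HA^{h-i}},\qquad n_jd_h^{\xi_j}(s,a)\ge\frac{n_jd_h^{\xi_j}(s)}{HA}\ge32H\iota\,Sx_jd_h^{\xi_j}(s).\tag{8}$$
These bounds also hold for the uniform policy $\xi_1$.

### D.1 The Tilting Lemma

**Lemma 9.** Let $\mu=\mathrm{Tilt}(E)$ be computed from $\xi=\xi_m$, and let $x=x_m$. For every $\pi\in\Pi_m$ and $\lambda>0$,
$$\mathbb P_\pi\big[\tau_h\in E,\ \mu(\tau_h)<\lambda\xi(\tau_h)\big]\le8\lambda\big(\mathbb P_\xi[E]+1/x\big).$$

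*Proof.* Write $PV(\tau_i,a)=\sum_{s'}P_i(s'\mid s_i,a)V(\tau_i,a,s')$. Lemma 3(b) gives
$$PV\le Q\le(1+1/H)^2PV+\min\{1,\ 8H\iota/N_i\}.\tag{9}$$
By Lemma 3(a), the last term has expectation at most $32HSA\iota/n_m\le1/(Hx)$ under $\xi$. Iterating the upper bound in (9) gives
$$\mathbb E\,V(\tau_1)\le e^2\big(\mathbb P_\xi[E]+1/x\big).$$

Now define
$$X_i=V(\tau_i)\prod_{l<i}\frac{V(\tau_l)}{Q(\tau_l,a_l)}.$$
Then $X_{i+1}=X_iV(\tau_{i+1})/Q(\tau_i,a_i)$. By the lower bound in (9), $(X_i)$ is a nonnegative supermartingale under every policy. On $E$ we have $X_h\ge\xi(\tau_h)/\mu(\tau_h)$. Markov's inequality finishes the proof, since $e^2<8$. ∎

### D.2 Proof of Lemma 2

Let $U$ be the maximum in the statement. Consider round $l$ of Algorithm 3 for a pair $(h,p)$, and put $q=p2^{-l}/S$. Since $2^l\le px$, we have $nq\ge\iota$. By Lemma 3(a), $\mathbb P_\xi[E_l,\ s_h=s]$ is at least $q$ if $s$ is frequent, and at most $8q$ otherwise.

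Every surviving history falls into one of three cases.

- **It is removed because its last state is frequent in some round $l$.** Since $\mu_l\ge2^l\xi$ on $E_l$, we have $d_h^{\mu_l}(s_h)\ge p/S$. By (7), $U\ge p/W$.
- **It belongs to the last set $E_l$.** Then $\mu_l(\tau_h)\ge2^l\xi(\tau_h)>px\,\xi(\tau_h)$. Again $U\ge p/W$.
- **It belongs to some $E_l'\setminus E_{l+1}$.** We have $\mathbb P_\xi[E_l']\le8p2^{-l}$. By Lemma 9, this set has $\pi$-probability at most $8\cdot2^{l+1}(8p2^{-l}+1/x)\le144p$.

There are at most $L$ rounds, so $\mathbb P_\pi[U<p/W]\le144Lp$. Also $U\ge1/(Wx)$ always, because $\mu_0$ is in the list.

If $1/x<yW<1$, choose $p\in[yW,2yW)$. This value of $p$ is used by the algorithm, since $x\le K$. It gives $\mathbb P_\pi[U<y]\le288LWy$. For all other $y$ this bound is trivial. ∎

### D.3 Proof of Lemma 8

Let $\epsilon=\max\{\varepsilon_m,\ S/x_{\lfloor m/2\rfloor+1}\}$, and assume $\epsilon<1$. Fix $\pi\in\Pi_{m-1}$ and $h$. Define
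$$c_i^{\,j}(s)=\max_{l\le j}\ Sx_l\,d_i^{\xi_l}(s).$$
By (8), it suffices to show that $\mathbb E_\pi\min\{1,c_h^m(s_h)^{-1/2}\}\lesssim\epsilon$.

For $m=1$ we have $d_h^\pi\le Zd_h^{\xi_1}$ on states. So $\mathbb E_\pi[1/c_h^1(s_h)]\le Z/x_1\le\epsilon^2$, and Jensen's inequality applies.

From now on let $m\ge2$. By (1) and (2),
$$\epsilon^2x_m\ge1,\qquad\prod_{j\le m}\epsilon x_j\ge Z,\qquad\epsilon x_1\ge1.\tag{10}$$

**Step 1: a scale for each history.** For $1\le j<m$, put
$$U_{j,i}=\max\Big\{Sd_i^{\xi_{j+1}}(s_i),\ \frac{\xi_{j+1}(\tau_i)}{x_j\xi_j(\tau_i)}\Big\},\qquad\text{and put}\qquad U_{m,i}=\frac{Sd_i^{\xi_m}(s_i)}{\xi_m(\tau_i)}.$$
Since $\pi(\tau_i)\le1$,
$$\mathbb E_\pi\frac1{U_{m,i}}\le\sum_{\tau_i}\frac{P(\tau_i)\xi_m(\tau_i)}{Sd_i^{\xi_m}(s_i)}\le1.$$
Let $Y_i$ be the minimum of $1$ and all $U_{j,l}$ with $j\le m$ and $l\le i$. It is a function of $\tau_i$, and it is nonincreasing in $i$. Lemma 2, Markov's inequality and a union bound give $\mathbb P_\pi[Y_i<y]\lesssim y$. Since $\epsilon\ge K^{-1/2}$,
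$$\mathbb E_\pi\min\{1,\epsilon/Y_i\}\le\epsilon+\int_\epsilon^1\mathbb P_\pi[Y_i<\epsilon/u]\,du\lesssim\epsilon.\tag{11}$$

**Step 2: a poorly covered prefix has been amplified.** Put $\kappa=Y_h/\epsilon$. We claim that $c_h^m(s_h)\ge\kappa^2/H^2$ whenever $\kappa\ge1$ and
$$c_i^{m-1}(s_i)<\frac{Y_i}\epsilon\min\{\kappa,S\}\quad\text{for some }i\le h.\tag{12}$$

Fix such an $i$. Let $k$ be the largest $j\in\{1,\dots,m-2\}$ with $Sd_i^{\xi_{j+1}}(s_i)\ge Y_i$, or $k=0$ if there is none. If $k\ge1$, then (12) gives $\epsilon x_{k+1}<\min\{\kappa,S\}$. The definition of $\epsilon$ then forces $k+1\le\lfloor m/2\rfloor$. So, for every value of $k$,
$$m-2k\ge2\qquad\text{and}\qquad\epsilon x_j\le\kappa\ \text{ for all }j\le k.\tag{13}$$

For $k<j\le m-2$, the first entry of $U_{j,i}$ is below $Y_i$. So the second entry is at least $Y_i\ge Y_h$. Applying (8) to $\xi_{k+1}$ from step $1$ to step $i$, and to $\xi_{m-1}$ from step $i$ to step $h$, we obtain
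$$\xi_{m-1}(\tau_h)\ge\frac1{H^2Z}\prod_{j=k+1}^{m-2}Y_hx_j.$$

Now use $U_{m-1,h}\ge Y_h$. If its first entry is at least $Y_h$, then $c_h^m(s_h)\ge Y_hx_m\ge\kappa^2$, by (10) and $Y_h\le1$. Otherwise $\xi_m(\tau_h)\ge Y_hx_{m-1}\xi_{m-1}(\tau_h)$. Then $U_{m,h}\ge Y_h$, (10) and (13) give
$$c_h^m(s_h)\ge Y_hx_m\,\xi_m(\tau_h)\ge\frac{\kappa^{m-k}}{H^2Z}\prod_{j=k+1}^m\epsilon x_j\ge\frac{\kappa^{m-2k}}{H^2}\ge\frac{\kappa^2}{H^2}.$$
This proves the claim.

Let $\mathcal D$ be the event that $c_i^{m-1}(s_i)\ge SY_i/\epsilon$ for all $i\le h$. Outside $\mathcal D$,
$$\min\{1,c_h^m(s_h)^{-1/2}\}\le H\min\{1,\epsilon/Y_h\}.$$
This is trivial if $\kappa<1$. If $\kappa>S$, then (12) holds. If $1\le\kappa\le S$, then either (12) holds with $i=h$, or $c_h^{m-1}(s_h)\ge\kappa^2$. By (11), the complement of $\mathcal D$ contributes $\lesssim\epsilon$.

**Step 3: well-covered histories are mostly known.** Consider the transitions known after batch $m-1$. By Lemma 5(b), the initial transition is unknown with probability at most $10H^2S\iota/n_1\le\epsilon$.

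Let $1\le i<h$, and condition on $(\tau_i,a_i)$. By Lemma 5(b) and (8), the next transition is unknown with probability at most $HS/c_i^{m-1}(s_i)$. The condition $c_i^{m-1}(s_i)\ge SY_i/\epsilon$ depends only on $\tau_i$. Therefore, by (11),
$$\mathbb P_\pi[\mathcal D,\ \tau_h\text{ is not known}]\le\epsilon+\sum_{i=1}^{h-1}\mathbb E_\pi\min\{1,H\epsilon/Y_i\}\lesssim\epsilon.$$

**Step 4: known histories.** Let $\mu^h$ be the design policy used in $\xi_m$. The vectors $\underline d_h^{\,\mu}$, for $\mu\in\Pi_{m-1}$, form a compact convex set. First-order optimality gives
$$\sum_s\frac{\underline d_h^{\,\pi}(s)}{\underline d_h^{\,\mu^h}(s)}\le S,$$
as in Lemma 1 of Zhang et al. [2022]. By Lemma 5(a), (7) and (10),
$$\mathbb E_\pi\frac{\mathbb 1[\tau_h\text{ is known}]}{c_h^m(s_h)}\le\sum_s\frac{9W\,\underline d_h^{\,\pi}(s)}{Sx_m\,\underline d_h^{\,\mu^h}(s)}\le9W\epsilon^2.$$
By Jensen's inequality, known histories contribute at most $3\sqrt W\epsilon$. Adding the contributions of Steps 2, 3 and 4 proves the lemma. ∎

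## E Other Missing Proofs

### E.1 Proof of Lemma 1

Taking logarithms to base $R$ in (1) gives
$$\alpha_m=\max\Big\{0,\ \min\Big\{\frac{1+\alpha_{m-1}}2,\ \beta_m\Big\}\Big\},\qquad\beta_m=\frac{m+\sum_{j<m}\alpha_j-\zeta}{\max\{m,2\}}.$$
Thus $\alpha_m=0$ for $m<k$, and $\alpha_k=\beta_k\in(0,\frac12]$.

Let $m>k$. If $m\ge3$, then $m\beta_m=(m-1)\beta_{m-1}+1+\alpha_{m-1}$. Since $\beta_{m-1}\ge\alpha_{m-1}$, this gives $\beta_m\ge\alpha_{m-1}+1/m$, with equality when $\beta_{m-1}=\alpha_{m-1}$. If $m=2$, then $\beta_2=(1+3\alpha_1)/2$, and the same inequality holds.

Consider the condition $(1-\alpha_{m-1})/2\le1/m$, which is automatic for $m=2$. Before it first holds, $\alpha_m=\beta_m=\alpha_{m-1}+1/m$. When it holds, $1-\alpha_m=(1-\alpha_{m-1})/2$, and it holds again at $m+1$. This proves the recursion.

The $\alpha_m$ are nondecreasing and less than $1$, which gives the first two parts of (2). For the third,
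$$\alpha_m-\alpha_{\lfloor m/2\rfloor}\le\sum_{j=\lfloor m/2\rfloor+1}^m\frac1{\max\{j,2\}}\le\frac56.$$
For $R=1$, all $x_m$ and $\varepsilon_m$ equal $1$. ∎

### E.2 Proof of Corollary 1

**Lemma 10.** Let $\sqrt n<R<n$, $\delta=2-\log_Rn$ and $\zeta=\log_RZ$. The least $M$ with $\mathcal R_M(n,Z)\le R$ is
$$e^{1-\delta}\zeta+\max\Big\{0,\ \log_2\frac1{\delta(1+\zeta)}\Big\}+O(1),$$
where the $O(1)$ term is bounded by an absolute constant.

*Proof.* The condition is $\alpha_{M-1}\ge1-\delta$. Let $m_1\ge k$ be the first index with $1-\alpha_{m_1}\le2/(m_1+1)$. By Lemma 1,
$$\alpha_m=\ln(m/k)+O(1/k)\quad\text{for }k\le m\le m_1,\qquad\text{and}\qquad1-\alpha_{m_1}\ge\frac1{2m_1}.$$
So $m_1=ek+O(1)$ and $1-\alpha_{m_1}=\Theta(1/k)$. After $m_1$, the quantity $1-\alpha_m$ halves at each step.

If $\delta\ge1-\alpha_{m_1}$, the answer is $e^{1-\delta}k+O(1)$, and the logarithmic term in the lemma is $O(1)$. Otherwise the answer is $ek+\log_2\frac1{\delta k}+O(1)$, and $ek-e^{1-\delta}k\le e\delta k=O(1)$. Since $\zeta<k\le\zeta+1$, both cases agree with the formula. ∎

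We apply Lemma 10 with $n=K$ in Theorem 3 and $n=K/S$ in Theorem 2.

*Part 1.* For the upper bound take $R=2\sqrt K$. Then $\zeta\le2\eta$ and $\delta=\Theta(1/\log K)$. So $2e\eta+\log_2\log K+O(1)$ batches give regret $\mathrm{poly}(H,\log K)\sqrt K$. In the rest of the proof we may therefore assume $M=O(H+\log K)$.

For the lower bound, Theorem 2 forces $\mathcal R_M(K/S,A^H)\le R$, where $R=(H\log K)^{c'}\sqrt K$ for a constant $c'$. Here $\zeta=(2-o(1))\eta$ and $\delta=O(\log(H\log K)/\log K)=o(1)$. Hence
$$M\ge(2e-o(1))\eta+\log_2\log K-\log_2\log(H\log K)-\log_2(1+2\eta)-O(1).$$
Since $H=\eta\log_AK$, the subtracted terms are $o(\eta+\log\log K)$.

*Part 2.* All prefactors in Theorems 2 and 3 are $K^{o(1)}$. So both bounds use $R=K^{\gamma+o(1)}$. Then $\zeta=(1+o(1))\eta/\gamma$ and $1-\delta\to1/\gamma-1$, and the logarithmic term is $O(1)$. Lemma 10 gives the claim. ∎
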